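# TRANSITIVE LANGUAGES AND MINIMUM COST INTEGER MULTIFLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem: $(*)$ given an undirected graph with terminals, integer vertex capacities, nonnegative edge costs, and a word (possibly empty) on each oriented edge, find an *integer* multiflow of maximum value and, subject to this, of minimum cost, using only walks whose words belong to a language $L$ closed under inversion. Free multiflows, packings of non-zero walks in group-labelled graphs, and flows in bidirected graphs are special cases.

We show that one axiom, a form of the transitivity on non-forks of Goldberg and Karzanov, decides the complexity of $(*)$. If $L$ satisfies it, then $(*)$ is solvable in strongly polynomial time, given a membership oracle for $L$ and one word of $L$, and its linear relaxation has a half-integral optimal solution. If $L$ violates it, then $(*)$ is NP-hard even for unit capacities and zero costs.

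The algorithm rests on a minimax relation: one suitably chosen label per edge reduces $(*)$ to a problem with only local constraints, without changing the optimal value.

## 1. Introduction

All graphs are finite, undirected and loopless, and may have parallel edges. Fix an alphabet with an involution $\sigma\mapsto\sigma^{-1}$. The inverse $x^{-1}$ of a word $x$ is obtained by reversing $x$ and inverting each letter, and $\epsilon$ is the empty word. By a *language* we mean a nonempty set $L$ of words closed under inversion.

A *network* consists of a graph $G$, a set $T\subseteq VG$ of *terminals*, capacities $c:VG\to\mathbb Z_+$, costs $a:EG\to\mathbb Z_+$, and a word, possibly empty, on each oriented edge. Opposite orientations carry inverse words. Put $n:=|VG|$ and $m:=|EG|$. Vertices outside $T$ are *inner*. Edge capacities can be modelled by subdividing edges.

A *$T$-walk* is a walk with at least one edge whose ends are terminals, possibly equal, and whose other vertices are inner. It is *admissible* if the word read along it is in $L$. Let $\chi^P(v)$ be the number of occurrences of $v$ in a walk $P$, and let $a(P)$ be its cost, counted with multiplicities. A *multiflow* is a nonnegative rational function $f$ of finite support on the admissible walks such that

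$$\zeta^f(v):=\sum_P f(P)\chi^P(v)\le c(v)\qquad\text{for all } v\in VG. \tag{1.1}$$

Its *value* is $v_f:=\sum f(P)$ and its *cost* is $a_f:=\sum f(P)a(P)$. Our problem is:

(1.2) *among the integer multiflows of maximum value, find one of minimum cost.*

It is the case $p=a(EG)c(VG)+1$ of the following:

(1.3) *given $p\in\mathbb Z_+$, find an integer multiflow of maximum profit $pv_f-a_f$.*

Call a word *live* if it is a prefix of a word in $L$. We say that $L$ is *transitive* if

(1.4) whenever $xz^{-1}\in L$ and $y$ is live, at least one of $xy^{-1}$, $yz^{-1}$ is in $L$.

This is the counterpart for walks of the axiom of transitivity on non-forks in [GK]. Essentially the same property was isolated by Iwata, Yamaguchi and Yoshida [IYY] in their study of half-integral packings. We prove that it is exactly the boundary of tractability for (1.2).

**Theorem 1.** (i) *Let $L$ be transitive and given by a membership oracle together with one of its words. Then (1.3), and hence (1.2), is solvable in strongly polynomial time, with polynomially many oracle calls on words of polynomial length.*

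(ii) *If $L$ is not transitive, then finding an integer multiflow of maximum value is NP-hard, even for $c\equiv1$.*

**Theorem 2.** *If $L$ is transitive, then the maximum profit over all multiflows is attained by a half-integral one.*

Part (ii) uses our convention that edges may carry the empty word. There are two main examples of transitive languages.

**Example 1.** Let the letters be elements of a group, and let $L$ consist of the words whose product lies outside a fixed subgroup. Then $xy^{-1}\notin L$ means that $x$ and $y$ lie in the same coset, so (1.4) holds. This gives the *non-returning* walks of Pap [Pa1] and, for the trivial subgroup, the *non-zero* walks of Chudnovsky et al. [C+]. The *free* multiflows of [GK], which connect arbitrary distinct terminals, arise by giving each terminal its own generator of a free group.

**Example 2.** Let the letters be binary 0/1/all constraints, that is, permutations and two-fans. Let $L$ consist of the words along which unit propagation from a fixed value forces a different value. Then (1.4) holds by [IYY, Corollary 2]. Two-fans on a two-element domain give the walks of bidirected graphs.

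For free multiflows, half-integrality is due to Karzanov [Ka1] for edge capacities and to Babenko and Karzanov [BK] for vertex capacities. Goldberg and Karzanov [GK] gave combinatorial scaling algorithms for the half-integral problem with edge capacities. Karzanov [Ka2] solved the integer problem for unit edge capacities. Pap [Pa3] solved it for arbitrary vertex capacities without costs.

In Example 1, the case of unit capacities and zero costs extends Mader's theorem [Ma] and was settled in [C+, CCG, Pa1, Pa2]. With costs and unit capacities, Yamaguchi [Ya] handled groups having suitable two-dimensional representations, by a reduction to weighted linear matroid parity [IK]. A single shortest non-zero path can be found for any group [IY]. In Example 2, maximum half-integral packings for unit capacities are found in [IYY], where the integer problem is conjectured to be tractable.

Theorem 1(i) covers that conjecture and allows costs and binary capacities for every transitive language. We know of no earlier polynomial algorithm for binary capacities in the generality of either example, even without costs.

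The idea is to let each edge remember only one of the many labels that a walk can bring to it. The resulting relaxation is a problem on regular functions in the sense of [GK]. We show that it is exact if each edge remembers the label that can be brought to it most cheaply while all terminals are covered.

Section 2 introduces the relaxation. Section 3 solves the unit capacity case by a sequence of ordinary weighted matching problems. Section 4 derives the minimax relation and Theorem 2. Section 5 proves Theorem 1(i) by capacity scaling, and Section 6 proves Theorem 1(ii). Until Section 6, $L$ is transitive.

## 2. States, markings, and regular functions

For finite sets $X,Y$ of words, write $X\bowtie Y$, and say that they *fork*, if $xy^{-1}\in L$ for some $x\in X$, $y\in Y$. This relation is symmetric. Identify two sets if they fork with the same sets, and call the resulting classes *states*.

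The state $\bot$ of the empty set forks with nothing, and the other states are called *live*. The state of $\{\epsilon\}$ is live and is denoted by $\epsilon$. Fix $w_0\in L$, and let $\top$ be the state of $\{\epsilon,w_0\}$. By (1.4), $\top$ forks with every live state. A live state other than $\top$ is a *label*.

**Statement 2.1.** *Two live states fork unless they are the same label. No label forks with itself.*

*Proof.* By (1.4), non-forking is transitive on live states. So two live states that do not fork with each other fork with the same states, and hence are equal. They differ from $\top$. It follows that a live state forking with itself forks with every live state, and so equals $\top$. •

Write $q\le q'$ if every state forking with $q$ forks with $q'$. Then $\bot$ is least, $\top$ is greatest, and distinct labels are incomparable.

A *transport* is a map $q\mapsto q\tau$ on states that has a *reverse* $\tau^*$ satisfying

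$$q\tau\bowtie r\iff q\bowtie r\tau^*. \tag{2.1}$$

Transports are monotone, fix $\bot$, and can be composed. Appending a word $x$ is a transport, and its reverse is appending $x^{-1}$.

For a set $A$ of labels, define the *forgetting* map $\varphi_A$ by $q\varphi_A:=q$ if $q\in A\cup\{\bot\}$, and $q\varphi_A:=\top$ otherwise. Then $q\varphi_A\bowtie r$ holds if and only if $q,r$ are live and are not the same member of $A$. So $\varphi_A$ is a transport and is its own reverse.

Let $|A|\le2$, and let $\mu_1,\mu_2$ be the members of $A$, padded with $\top$. A live state forks with at least one of $\mu_1,\mu_2$. Hence

$$q\varphi_A\bowtie r\iff (q\bowtie\mu_1\text{ and }\mu_2\bowtie r)\ \text{ or }\ (q\bowtie\mu_2\text{ and }\mu_1\bowtie r). \tag{2.2}$$

Divide each edge $e$ at its *midpoint* into two *halves* of cost $a(e)/2$. Put the word of $e$ on one half and $\epsilon$ on the other. A $T$-walk is admissible if and only if it transports $\epsilon$ to a state forking with $\epsilon$.

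A *marking* $\Lambda$ assigns to each edge $e$ a set $\Lambda(e)$ of at most two labels. A $T$-walk is *$\Lambda$-admissible* if it passes the same test when $\varphi_{\Lambda(e)}$ is also applied at the midpoint of each edge $e$ traversed. Admissible walks are $\Lambda$-admissible, and enlarging $\Lambda$ can only shrink the set of $\Lambda$-admissible walks.

Let $\nu(c)$ and $\nu^*(c)$ be the maximum profits of integer and arbitrary multiflows. Let $\nu_\Lambda(c)\ge\nu(c)$ be the maximum profit of an integer multiflow that may use all $\Lambda$-admissible walks.

The condition of $\Lambda$-admissibility is local. To see this, form a graph $G^\Lambda$ by replacing each edge $e=uv$ by two parallel edges. Let $\mu_1,\mu_2$ be as in (2.2) for $A=\Lambda(e)$. The *attachment* of the first copy at $u$ is $\mu_1$ transported from the midpoint to $u$, and its attachment at $v$ is $\mu_2$ transported to $v$. For the second copy, interchange $\mu_1$ and $\mu_2$. Delete the edges that have an attachment $\bot$, or an attachment at a terminal that does not fork with $\epsilon$. Applying (2.1) and (2.2) edge by edge gives:

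(2.3) a $T$-walk is $\Lambda$-admissible if and only if it lifts to a walk in $G^\Lambda$ in which consecutive edges have forking attachments at the vertex between them.

Let $E(v)$ be the set of edges of $G^\Lambda$ at $v$, and $E_q(v)$ the set of those with attachment $q$ there. Following [GK], call $h:EG^\Lambda\to\mathbb Q_+$ *regular* if $h(E(t))\le c(t)$ for all $t\in T$, and

$$h(E_\alpha(v))\le\tfrac12h(E(v))\le c(v) \tag{2.4}$$

for all inner $v$ and all labels $\alpha$. The second inequality is required even if there are no labels. The *profit* of $h$ is $\frac p2\sum_{t\in T}h(E(t))-\sum_ea(e)h(e)$. Call $h$ *inner Eulerian* if it is integral and $h(E(v))$ is even for all inner $v$.

**Statement 2.2.** *The maximum profit of an inner Eulerian regular function is $\nu_\Lambda(c)$. The maximum profit of a regular function is at least $\nu^*(c)$.*

*Proof.* Lifting walks by (2.3) turns a multiflow into a regular function of the same profit. This function is inner Eulerian if the multiflow is integral.

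Conversely, let $h$ be regular and inner Eulerian, and take $h(e)$ copies of each edge $e$. By (2.4), the edge ends at an inner vertex can be paired so that no pair has the same label twice. The pairs link the edges into $\Lambda$-admissible $T$-walks and closed walks avoiding $T$. Discarding the latter does not decrease the profit. •

Call a walk *short* if it visits each vertex at most twice.

**Statement 2.3.** *Every admissible walk can be made short, keeping it admissible, by deleting closed subwalks.*

*Proof.* Suppose that a vertex occurs three times. Let $q_i,r_i$ be the states brought to its $i$th occurrence from the two ends, so that $q_i\bowtie r_i$. The part between occurrences $i<j$ can be deleted if $q_i\bowtie r_j$. If no deletion is possible, then $r_2=q_1=r_3=q_2$ is a label. This contradicts $q_2\bowtie r_2$. •

In particular, $\nu^*(c)$ is the value of a finite linear program.

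## 3. Stable markings and unit capacities

In this section $c\equiv1$, so an integer multiflow is a family of disjoint paths.

We first extend the network. Make $|T|$ even by adding an isolated terminal if necessary. Add a further terminal $o$ and an inner vertex $o'$. Join $o$ to every inner vertex, and join every two members of $T\cup\{o\}$. These *artificial* edges carry the transport $\varphi_\emptyset$ on both halves, so their marks have no effect. An artificial half incident with $t\in T$ has cost $\pi(t)$, and the other artificial halves have cost $0$.

Delete an original edge if both of its halves bring $\bot$ to the midpoint, starting from $\top$ at an inner end and from $\epsilon$ at a terminal end. No $\Lambda$-admissible walk uses such an edge, for any $\Lambda$. Let $\bar m$ be the number of edges in the resulting graph.

**Definition 3.1.** Given $\Lambda$, a *configuration at $e$* is a family of disjoint paths covering $T\cup\{o\}$. One of them, the *stub*, goes from a terminal through inner vertices to the midpoint of $e$. The others are $\Lambda$-admissible paths between terminals. The state that the stub brings to the midpoint, before any forgetting there, is the *arrival*, and it must be live. An *$(e,\gamma)$-configuration* is a configuration at $e$ whose arrival forks with $\gamma$.

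*True* configurations and arrivals are defined in the same way, with no forgetting at midpoints.

A configuration is determined by its set of halves. The configurations at $e$ and their arrivals do not depend on $\Lambda(e)$. Every edge has a true configuration in which all halves, except possibly the last one of the stub, are artificial. We also note that

(3.1) for $\pi\equiv p/2$, the minimum cost of a configuration at $oo'$ is $p|T|/2-\nu_\Lambda(c)$, and that of a true one is $p|T|/2-\nu(c)$.

Indeed, the stub must be the half at $o$, and the terminals not covered by original paths are paired by artificial edges.

In Lemmas 3.3–3.5 the costs of the halves are assumed to be *generic*: they are positive, and distinct configurations at the same edge have distinct costs. Let $X_e$ denote the cheapest configuration at $e$.

**The matching graph.** We construct a graph $H$ using a gadget for compatible edges (cf. [KP]).

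Each edge $e$ gives two adjacent nodes, called *slots*. Their *values* are the members of $\Lambda(e)$, padded with $\top$. The *state* of a slot at an end of $e$ is its value transported there.

Each terminal is one node. It is joined to the slots of incident edges whose states there fork with $\epsilon$.

At an inner vertex $v$, partition the slots of incident edges that have live states at $v$ into classes. Slots with the same label form a class, and each slot with state $\top$ forms a class by itself. Take adjacent nodes $v',v''$. For each class $C$ take adjacent nodes $C^-,C^+$. Join $C^+$ to $v'$ and $v''$, and join $C^-$ to the slots in $C$. In a perfect matching this gadget receives either no slots or two slots with forking states.

An edge from a slot to a terminal or a gadget has the cost of the corresponding half. All other edges have cost $0$.

We shall also use *probes*. A probe is a single node with a prescribed value, attached to just one end of an edge in the same way as a slot of that edge.

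**Statement 3.2.** *Delete from $H$ some probes and at most one slot. Call the terminals (with value $\epsilon$), the remaining probes and the mate of the deleted slot the ends. Every perfect matching yields, at no greater cost, disjoint paths that pair up the ends, each transporting the value of one end to a state forking with the value of the other. Conversely, every such family comes from a perfect matching of the same cost.*

*Proof.* A perfect matching uses one half at each end, and zero or two at every other vertex and midpoint. So it gives paths and cycles, where a half used twice counts as a cycle. Discard the cycles. As in (2.3), the conditions imposed by the gadgets along a path can be met if and only if the path has the stated property. •

Thus $X_e$ is found by two minimum cost perfect matching computations. The next lemma is the key to the paper.

**Lemma 3.3.** *Fix the marks on all edges other than $e$, and let $\alpha$ be the arrival of $X_e$. Put $A:=\{\alpha\}$ if $\alpha$ is a label, and $A:=\emptyset$ otherwise. Let $g\ne e$ and $\gamma\in\Lambda(g)\cup\{\top\}$. Then the cheapest $(g,\gamma)$-configuration is the same for all choices of $\Lambda(e)\supseteq A$, or exists for none of them.*

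*Proof.* Let $Z$ be the cheapest $(g,\gamma)$-configuration for $\Lambda(e)=A$. It suffices to show that $Z$ remains a $(g,\gamma)$-configuration when $\Lambda(e)$ is enlarged.

We may assume that $\gamma$ is the value of a slot of $g$. For otherwise $\gamma=\top$, and we can replace it by a mark of $g$ that forks with the arrival of $Z$. Let $s$ be the other slot of $g$.

Suppose that $Z$ does not survive. Then it passes through $e$, and the states brought to the midpoint of $e$ from both sides are the same label $\beta\notin A$. Here $\gamma$ serves as the initial state at the far end of the stub. Note that $\beta\bowtie\alpha$.

Let $e=uv$, where the stub of $X_e$ arrives from $u$. Build $H$ with the slots of $e$ replaced by three probes: $b_0$ at $u$ with value $\beta$, $b_1$ at $u$ with value $\alpha$, and $b_2$ at $v$ with value $\alpha$. Then $Z$ gives a matching missing exactly $b_0,s$, and $X_e$ gives a matching missing exactly $b_1,b_2$.

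Switch both matchings along the alternating path that starts at $b_0$. The total cost is preserved. The path ends at $b_2$, $s$ or $b_1$.

*Case 1: it ends at $b_2$.* One new matching misses $s,b_2$, and the other misses $b_0,b_1$. The first covers $b_0$ and $b_1$. Since $u$ has capacity one, these probes are joined by a path consisting of two halves at $u$. Delete this path. We obtain a $(g,\gamma)$-configuration avoiding $e$ and a configuration at $e$ that together are cheaper than $Z$ and $X_e$; a contradiction.

*Case 2: it ends at $s$.* One new matching covers all nodes, and the other misses $s,b_0,b_1,b_2$. Deleting the path from $b_0$ to $b_1$ in the first gives the same contradiction.

*Case 3: it ends at $b_1$.* One new matching misses $b_0,b_2$ and gives a configuration at $e$. So the other, which misses $s,b_1$, costs no more than $Z$. If it joins $b_0$ to $b_2$, deleting that path gives a $(g,\gamma)$-configuration cheaper than $Z$.

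Otherwise join its paths ending at $b_0$ and $b_2$ at the midpoint of $e$. Both states brought there are live. The one coming from $v$ forks with $\alpha$, so it is not in $A$. Hence we obtain a $(g,\gamma)$-configuration for $\Lambda(e)=A$, and by genericity it is $Z$. But the state it brings from $u$ forks with $\beta$, whereas in $Z$ this state is $\beta$; a contradiction. •

Call an edge $e$ *stable* if the arrival of $X_e$ belongs to $\Lambda(e)\cup\{\top\}$. Call $\Lambda$ *stable* if every edge is stable.

**Lemma 3.4.** *Let $\Lambda$ be stable. Let $\Lambda'$ differ from $\Lambda$ only at $e$, and let $e$ be stable for $\Lambda'$. Then all $X_g$ and their arrivals are the same for $\Lambda$ and $\Lambda'$. In particular, $\Lambda'$ is stable.*

*Proof.* This is clear for $g=e$. Let $g\ne e$. By Lemma 3.3, $X_g$ is unchanged. Suppose that its arrivals $q$ for $\Lambda$ and $q'$ for $\Lambda'$ differ.

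Then the stub of $X_g$ passes through $e$. Cutting it there shows that $X_e$ is cheaper than $X_g$. By the same argument, the stub of $X_e$ cannot pass through $g$.

If $q$ is a label, then $q\in\Lambda(g)$. Now $X_g$ is the cheapest $(g,q)$-configuration for $\Lambda'$ but is not a $(g,q)$-configuration for $\Lambda$. This contradicts Lemma 3.3.

So $q=\top$ and $q'$ is a label. Replace the marks of $g$ by $\{q'\}$ in both markings. By Lemma 3.3 applied at $g$ to $\Lambda$, this does not change $X_e$. Its arrival is also unchanged, because its stub avoids $g$. Therefore Lemma 3.3 applies at $e$ to the two modified markings. But $X_g$ is the cheapest $(g,q')$-configuration for the first and is not a $(g,q')$-configuration for the second; a contradiction. •

By Lemma 3.4, we can *reduce* a stable marking by removing from each edge $e$ all marks other than the arrival of $X_e$.

**Lemma 3.5.** *If $\Lambda$ is stable, then each $X_g$ is the cheapest true configuration at $g$, and its arrival is its true arrival.*

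*Proof.* Reduce $\Lambda$. Take a path $P$ of $X_g$, possibly the stub, and transport $\epsilon$ along it from a terminal with no forgetting at midpoints. Whenever the state at a midpoint passed by $P$ is a label, add it to the marks of that edge. Each edge then has at most two marks.

By Lemma 3.4, $X_g$ and its arrival are unchanged. For the new marking, the forgetting at midpoints has no effect on the states along $P$. So $P$ passes the true test or, if it is the stub, has the asserted true arrival. Thus $X_g$ is true. It is the cheapest, since every true configuration is a configuration for $\Lambda$. •

To obtain generic costs, number the halves $1,\dots,2\bar m$, the artificial ones first. Add $2^{j-2\bar m-2}$ to the cost of the $j$th half. These *perturbations* sum to less than $1/2$.

**Lemma 3.6.** *A reduced stable marking for $\pi\equiv p/2$ and the perturbed costs can be found by $O(n\bar m^3)$ weighted matching computations.*

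*Proof.* Start with $\pi\equiv0$. Each original half then costs more than all artificial halves together. So $X_e$ contains no original half except possibly the last half of its stub. Hence $X_e$ and its arrival do not depend on the marking. Marking the arrivals that are labels gives a reduced stable marking.

Now take the terminals $t\in T$ in turn, and raise $\theta=\pi(t)$ from $0$ to $p/2$. A configuration contains just one half at $t$, so its cost is a linear function of $\theta$ with slope $0$ or $1$. Distinct configurations with equal slopes never tie, and there are no ties at $\theta=0$ or $\theta=p/2$.

Let $\Lambda$ be reduced and stable for the current $\theta$. For this fixed marking, each $X_e$ changes at most once as $\theta$ grows. The moment of change is found by computing the cheapest configuration of slope $0$. Let $\theta^*$ be the first such moment. If there is none before $p/2$, we are done with $t$.

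Let $X_e^-$ be the cheapest configuration just before $\theta^*$. By Lemma 3.5, it is a configuration with the same arrival for every marking containing $\Lambda$. So for every such marking, the cheapest configuration at $e$ just after $\theta^*$ ties with $X_e^-$ at $\theta^*$. Apart from $X_e^-$, at most one set of halves can do so. Denote it by $X_e^+$.

Work just after $\theta^*$, that is, break ties in favour of slope $0$. While some edge $e$ is unstable, add the arrival of $X_e$ to its marks. This happens at most once for each $e$. Indeed, $X_e^-$ never causes instability. The arrival of $X_e^+$ can only decrease as marks are added, so once it is a label it remains that label or becomes $\bot$. Thus no edge gets more than two marks, and we reach a stable marking in at most $\bar m$ steps. Reduce it and continue.

Some $X_e$ now differs from $X_e^-$. Otherwise the reduced marking would again be $\Lambda$, with the same cheapest configurations, contrary to the choice of $\theta^*$. By Lemma 3.5, the cheapest *true* configuration at $e$ has changed. This can occur only once per edge while $\pi(t)$ is raised.

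So there are at most $\bar m$ moments $\theta^*$ for each terminal, and each needs $O(\bar m^2)$ matchings. •

Every state used here is obtained from $\epsilon$ or $\top$ by appending the word of a walk of length $O(n)$. Hence forking can be tested with at most four oracle calls, and so liveness and equality of states can be tested too. Weighted matching is solvable in strongly polynomial time [Sc]. By (3.1) and Lemma 3.5, we obtain:

(3.2) for $c\equiv1$, problem (1.3) is solvable in strongly polynomial time.

## 4. Minimax relation and half-integrality

Return to arbitrary capacities. The *expansion* of the network has $c(v)$ copies of each vertex $v$, all of capacity one. Each edge $uv$ is replaced by copies joining every copy of $u$ to every copy of $v$. Integer multiflows correspond to families of disjoint admissible paths in the expansion. So (3.2) also solves (1.3) for polynomially bounded capacities.

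As in Pap's formula for the cardinality case [Pa1], the right-hand side of the next relation is itself the value of a matching-type problem.

**Theorem 4.1.** *For a transitive $L$, $\nu(c)=\min_\Lambda\nu_\Lambda(c)$, where $\Lambda$ ranges over the markings with at most one label per edge.*

*Proof.* Extend the expansion as in Section 3, with $\pi\equiv p/2$ and unperturbed costs. Call a marking of this graph *exact* if, at every edge, the minimum cost of a configuration equals that of a true configuration. By Lemmas 3.5 and 3.6, there is an exact marking with at most one label per edge. We need one that agrees on the copies of each original edge.

For each edge $e$ choose a cheapest true configuration $Y_e$, and let $\alpha_e$ be its true arrival. Permutations of the copies of vertices preserve words and unperturbed costs. So we can choose $\alpha_e$ to be the same for all copies of an original edge.

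Process the edges one at a time. If $\alpha_e$ is a label, add it to the marks of $e$; this preserves exactness. Now $Y_e$ is a cheapest configuration at $e$, and its arrival is $\alpha_e$ or $\top$.

Perturb the costs as in Section 3, but number the halves of $Y_e$ first. Every other configuration at $e$ contains a half outside $Y_e$, so $X_e=Y_e$. By Lemma 3.3, removing the marks of $e$ other than $\alpha_e$ changes no $X_g$. Each $X_g$ is also cheapest for the unperturbed costs, so the marking remains exact.

The final marking induces a marking $\Lambda$ of $G$, where edges with no surviving copies are left unmarked. By (3.1), $\nu_\Lambda(c)=\nu(c)$. •

We say that a marking $\Lambda$ *certifies* $c$ if $\nu_\Lambda(c)=\nu(c)$. Every marking containing $\Lambda$ then certifies $c$ as well.

*Proof of Theorem 2.* It suffices to show that $\nu(c)=\nu^*(c)$ when all capacities are even. Let $\Lambda$ certify $c$. By Statement 2.2, it is enough to find an inner Eulerian function of maximum profit among all regular functions.

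Choose an optimal regular $h_0$ for which the set $S$ of inner vertices with $h_0(E(v))=2c(v)$ is maximal. Consider the linear program with the same objective, nonnegative variables, and the following constraints.

(i) For $t\in T$: $h(E(t))\le c(t)$.

(ii) For $v\in S$: $h(E_\alpha(v))=y_{v\alpha}\le c(v)$ for each label $\alpha$ attached at $v$, and $\sum_\alpha y_{v\alpha}+h(E_\top(v))=2c(v)$.

(iii) For inner $v\notin S$: there is a variable for each unordered pair of forking attachments at $v$. The number $h(E_q(v))$ equals the sum of the variables of the pairs containing $q$, the pair $\{\top,\top\}$ being counted twice.

By the pairing argument of Statement 2.2, (iii) expresses the first inequality of (2.4). So this program forces saturation on $S$ and drops the capacities of the other inner vertices.

The dropped constraints are slack at $h_0$, so $h_0$ is optimal for this program too. Moreover, every optimal solution satisfies them. Otherwise the segment from $h_0$ to such a solution would contain an optimal regular function saturating a larger set than $S$.

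After adding slack variables in (i), the absolute values in each column of the equation matrix sum to at most two. Such a system with integer right-hand sides and bounds has half-integral vertices [EJ]. Our data are even, so there is an integral optimal solution. By (ii) and (iii), it is inner Eulerian. •

## 5. Capacity scaling algorithm

We fix most of a fractional optimum and solve the remaining small problem by (3.2). Pap [Pa3] used this plan for free multiflows without costs. Here it is justified by taking the union of two certifying markings.

Fix a marking $\Lambda$. A *passage* at an inner vertex is an unordered pair of incident edges of $G^\Lambda$, possibly equal, whose attachments there fork. A passage at a terminal is a single incident edge.

A *system* for $c$ is a nonnegative integer vector $\xi$ on the passages, with at most $c(v)$ passages at each $v$, in which every edge occurs equally often at its two ends. Its *profit* is that of the resulting regular function. By the proof of Statement 2.2, the maximum profit of a system is $\nu_\Lambda(c)$. For each admissible walk $P$ fix a lift to $G^\Lambda$, and let $\xi^P$ count its passages.

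**Statement 5.1.** *Let $\xi'$ be an optimal system for $c'$, and let $\|c-c'\|_1\le k$. Then some optimal system $\xi$ for $c$ satisfies $\xi\ge\xi'-16km$ in every coordinate.*

*Proof.* It suffices to treat a change of one capacity by one. We represent systems by matchings.

For each edge of $G^\Lambda$ take two sets of slots, one for each end, of the same sufficiently large size. Join them by a complete bipartite graph of cost $0$. Represent each vertex by as many copies of its gadget or terminal node from Section 3 as its capacity, and attach all slots for that end to each copy. The state of a slot is the corresponding attachment. These connections cost $a(e)/2$, less $p/2$ at a terminal node.

Optimal systems correspond to cheapest matchings that cover all nodes except possibly terminal nodes. The graph for the smaller capacity may be obtained from the other one by deleting one terminal node, or the nodes $v',v''$ of one gadget. There are at most $4m$ sets of slots, and the slots of one set are interchangeable. For slots with attachment $\top$, join every slot of the set to the class nodes of all of them. This changes none of the above and gives all slots of a set the same neighbours.

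Let $M'$ represent $\xi'$. Let $M$ be optimal for $c$, with $|M\triangle M'|$ minimum. A component of $M\triangle M'$ avoiding the deleted nodes could be switched in both matchings. Its switching cost would be zero, contrary to the choice of $M$. So $M\triangle M'$ consists of at most two paths.

Neither path contains two slots of one set at even distance. Otherwise interchange their partners in $M$. This preserves the cost and either reduces $|M\triangle M'|$ or splits off a cycle, both of which are impossible.

Hence the paths contain at most $16m$ slots in all. A passage of $\xi'$ is lost only if one of its slots lies on these paths. •

**Lemma 5.2.** *Let $f'$ be an optimal integer multiflow for $c'$, and let $\|c-c'\|_1\le k$. Let $f_0$ be integral, with $0\le f_0\le\max\{f'-16km,0\}$. Then $\bar c:=c-\zeta^{f_0}$ is nonnegative, and the sum of $f_0$ and any optimal integer multiflow for $\bar c$ is optimal for $c$.*

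*Proof.* Let $\Lambda$ be any marking that certifies $c'$. Then $\xi':=\sum f'(P)\xi^P$ is an optimal system for $c'$. Put $\xi_0:=\sum f_0(P)\xi^P$. In each coordinate where $\xi_0$ is positive, $\xi'-\xi_0\ge16km$. By Statement 5.1, some optimal system $\xi$ for $c$ satisfies $\xi\ge\xi_0$. Thus $\bar c\ge0$, and $\xi-\xi_0$ is a system for $\bar c$. Therefore

$$\nu(c)\le\nu_\Lambda(c)\le pv_{f_0}-a_{f_0}+\nu_\Lambda(\bar c). \tag{5.1}$$

By Theorem 4.1, each of $c'$ and $\bar c$ is certified by a marking with at most one label per edge. Apply (5.1) to the union $\Lambda$ of these two markings. Then $\nu_\Lambda(\bar c)=\nu(\bar c)$, and the result follows. •

**Lemma 5.3.** *Let $b$ be a nonnegative integer vector with $0\le c-2b\le2$. Given an optimal fractional multiflow $f$ for $b$ that is supported on at most $n$ short walks, an optimal integer multiflow for $c$ can be found in strongly polynomial time.*

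*Proof.* The function $f-\lfloor f\rfloor$ is an optimal multiflow for the integer capacities $b-\zeta^{\lfloor f\rfloor}$. By Theorem 2, it can be replaced by a half-integral one. So some optimal integer multiflow $f'$ for $2b$ satisfies $f'\ge2\lfloor f\rfloor$.

Put $D:=32nm$ and $f_0:=\max\{2\lfloor f\rfloor-D,0\}$. By Lemma 5.2 with $c'=2b$ and $k=2n$, it remains to solve the problem for $\bar c=c-\zeta^{f_0}$.

Call $v$ *saturated* if $\zeta^f(v)=b(v)$. For such a vertex, $\bar c(v)\le K:=2+2n(D+2)$. Every admissible walk of positive profit meets a saturated vertex, since $f$ is optimal.

Hence some optimal integer multiflow for $\bar c$ consists of at most $nK$ walks, and by Statement 2.3 they may be taken short. So we can replace $\bar c$ by $\min\{\bar c,2nK\}$ and apply (3.2) to the expansion. •

*Proof of Theorem 1(i).* Call a multiflow *basic* if its walks are short, and their vectors $\chi^P$ together with the unit vectors of the unsaturated vertices are linearly independent. An optimal multiflow with polynomially many walks can be made basic by Statement 2.3 and Gaussian elimination.

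We first show how to find a basic optimal fractional multiflow for integer capacities $b$. Put $b_i:=\lfloor b/2^i\rfloor$, and start with an index for which $b_i=0$. Suppose that $f_{i+1}$ is basic and optimal for $b_{i+1}$. Then $2f_{i+1}$ is optimal for $2b_{i+1}$, and Lemma 5.3 gives an optimal integer multiflow for $2b_i$. By Theorem 2, half of it is optimal for $b_i$. Make it basic and continue. This takes $O(\log(\|b\|_\infty+2))$ stages.

With $b:=\lfloor c/2\rfloor$, one more application of Lemma 5.3 solves (1.3) in polynomial time.

To remove the dependence on $\log\|b\|_\infty$, we use the theorem of Frank and Tardos [FT]. Given $b\in\mathbb Q^n$ and a positive integer $R$, it finds an integer vector $b'$ with $\|b'\|_\infty\le2^{4n^3}R^{n(n+2)}$ such that $b'z$ and $bz$ have the same sign for every integer vector $z$ with $\|z\|_1<R$. The number of operations is polynomial in $n$ and $\log R$.

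Take $R:=2^nn!+1$. Then $b'\ge0$, and we find a basic optimal multiflow for $b'$ in polynomially many stages. Complete its independent vectors by unit vectors to a nonsingular $n\times n$ matrix $B$.

The entries of $B$ lie in $\{0,1,2\}$, so each row of its adjugate has $\ell_1$-norm less than $R$. Hence $B^{-1}b$ and $B^{-1}b'$ have the same sign pattern. Thus $B^{-1}b$ gives a multiflow for $b$ with the same support and the same saturated vertices. It satisfies complementary slackness with any optimal dual solution for $b'$. Dual feasibility does not depend on the capacities, so this multiflow is optimal for $b$. Apply Lemma 5.3 to it. •

**Remark 5.4.** If $\epsilon\notin L$, as in Examples 1 and 2, the algorithm also finds a cheapest integer multiflow of any feasible prescribed value $k$. Make the old terminals inner, and join them to a single new terminal of capacity $2k$ by edges of cost $0$ with the empty word. Then solve (1.2). By (1.4) with $y=\epsilon$, each admissible walk of the new network contains an admissible walk of the old one.

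## 6. Non-transitive languages

*Proof of Theorem 1(ii).* Since (1.4) fails, there are words $x,y,y',z$ with

$$xz^{-1}\in L,\qquad y(y')^{-1}\in L,\qquad xy^{-1}\notin L,\qquad yz^{-1}\notin L.$$

If $yy^{-1}\in L$, choose $y':=y$. A terminal *of type $w$* is a terminal of degree one whose edge, oriented away from it, carries the word $w$. All other edges carry $\epsilon$, and all capacities are one.

We adapt the standard reduction from satisfiability to disjoint paths (cf. [Ly]). For each variable $i$ take vertices $u_i,v_i$, and attach to them terminals of types $x$ and $z$, respectively. Connect $u_i$ and $v_i$ by two *tracks*, one for each literal of the variable. A track is a path with one interior vertex for each occurrence of its literal.

For each clause $j$ take vertices $u'_j,v'_j$, and attach to them terminals of types $y$ and $y'$, respectively. Join both vertices to the occurrence vertices of that clause.

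We claim that the terminals can be covered by disjoint admissible paths if and only if the formula is satisfiable.

Given a satisfying assignment, connect the terminals of each variable along the track of its false literal. Connect the terminals of each clause through an occurrence of a true literal.

Conversely, suppose that such paths exist. A terminal of type $y$ cannot be joined to a variable terminal. If $y'=y$, it follows that clause terminals are joined only to clause terminals. If $y'\ne y$, then two terminals of type $y$ cannot be joined either. They must therefore use up all the terminals of type $y'$, and the same conclusion holds.

So all vertices $u'_j,v'_j$ lie on paths between clause terminals. The path through $u_i$ must then stay in the gadget of variable $i$ and occupy one whole track. Declare the literal of this track false. The path through $u'_j$ contains an occurrence vertex of clause $j$, which lies on no occupied track. Hence every clause contains a true literal. •
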